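# A Short Proof and a Correction of the Equilibrium Theorem for Competitive Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several aggregators buy the same data from effort-averse sources, each benefits from the incentives paid by the others. Westenbroek, Dong, Ratliff and Sastry state that such a market has either no generalized Nash equilibrium or infinitely many, and that all equilibria lie in one polytope, with the same contract slopes and efforts.

The second assertion is false as printed, and we give a counterexample. It becomes true for *regular* equilibria, in which no aggregator would gain from being allowed negative expected payments. We derive this corrected statement from a single identity, without differentiating the effort map or using spectral theory. We then prove the first assertion for all equilibria, under the original hypotheses, by describing the equilibria that the polytope omits.

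## I. Introduction

A buyer of data usually cannot see how much work went into producing it. One remedy is to pay each source according to how well its report agrees with those of its peers. Since a report can be sold many times, the contract offered by one buyer then affects the quality received by all. The main theorem of Westenbroek, Dong, Ratliff and Sastry [1, Theorem 1] describes the equilibria of the resulting game between buyers when effort is unbounded.

Our purpose is to give a simpler proof of that theorem. **It cannot be proved exactly as printed, because its claim that slopes and efforts are unique is false** (Example 1). We prove its "none or infinitely many" assertion at full strength. We prove its description of the equilibrium set for regular equilibria, which are exactly the equilibria constructed in [1], and show that this restriction cannot be weakened.

The simplification rests on one observation. Apart from a constant and the surplus left to the sources, an aggregator's loss is a sum of functions of the same form as those the sources minimize. Its best response can therefore be read off from theirs. This replaces the implicit differentiation, the separate lemma on binding participation constraints, and the derivative sign analysis in [1]. A three-line lemma replaces the spectral radius theorem. To reach the equilibria missed in [1] we use the Kuhn–Tucker theorem, the only result we quote.

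Section II reviews earlier work and Section III sets up the market. Section IV contains the theorem, the counterexample and the proofs. Section V concludes.

## II. Related Literature

Earlier work on these contracts falls into two groups. The first has a single aggregator. There, Cai, Daskalakis and Papadimitriou [2] introduced the contracts and showed how to induce prescribed efforts in dominant strategies while leaving the sources no surplus.

The second has several aggregators. The game was studied for exponential variance functions in [3] and for general ones in [1]. Both papers eliminate the constant terms of the contracts and differentiate to reach a Leontief system. The elimination and the system, which is (7) below, are theirs. Wadhwa and Dong [4] apply the same elimination to more general contracts. They also observe that the participation multipliers equal one when all payments are positive. None of these papers treats the additional equilibria that arise when a payment is held at zero.

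We borrow three classical ideas. Letting one principal choose the aggregate incentive, given the offers of the others, goes back to Bernheim and Whinston [5]. Indexing equilibria by player-specific multipliers goes back to Rosen [6]; see also [7]. Lemma 1 is the standard diagonal dominance argument, and elementary treatments of Leontief systems are long established [8].

## III. Data Market Preliminaries

We recall the model of [1]. There are sources $\mathcal S=\{1,\dots,N\}$ and aggregators $\mathcal B=\{1,\dots,M\}$. As in [1], the market has more than one aggregator, so $M\ge2$.

### A. Strategic Data Sources

Source $s$ chooses an effort $e_s\in[0,\infty)$ and reports a sample $y_s$ of an unknown function $f$ at a known point $x_s$. The errors are independent, with mean zero and variances $v_s(e_s)=\sigma_s^2(e_s)$.

**Assumption 1.** Each $\sigma_s:[0,\infty)\to[0,\infty)$ is strictly decreasing, convex and twice continuously differentiable.

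### B. Aggregators and Payment Contracts

Aggregator $b$ pays source $s$ the amount $c_s^b-a_s^b\,(y_s-\hat f^b_{-s}(x_s))^2$, where $\hat f^b_{-s}$ is its estimate from the other reports. We call $a_s^b\ge0$ the *slope*. The estimators are assumed separable, meaning that their mean squared errors are nonnegative linear combinations of the variances. The expected payment is thus

$$p_s^b=c_s^b-a_s^b\sum_{l}\xi_{s,l}^b\,v_l(e_l),\tag{1}$$

for constants $\xi_{s,l}^b\ge0$ with $\xi_{s,s}^b=1$. The utility of source $s$ and the loss of aggregator $b$ are

$$u_s=\sum_b p_s^b-e_s,\qquad L^b=\sum_s\big(\gamma_s^b\,v_s(e_s)+p_s^b\big).\tag{2}$$

The constant $\gamma_s^b$ is the demand of $b$ for accurate data from $s$, in units of money and net of competition effects. We write $\boldsymbol a_s=\sum_b a_s^b$ and $\boldsymbol\gamma_s=\sum_b\gamma_s^b$.

### C. Induced Equilibrium Between Data Sources

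By Assumption 1, the function $-v_s'=2\sigma_s|\sigma_s'|$ is positive, continuous and strictly decreasing. It tends to zero because $v_s\ge0$. Hence $-1/v_s'$ is an increasing bijection from $[0,\infty)$ onto $[\underline{\boldsymbol a}_s,\infty)$, where $\underline{\boldsymbol a}_s=-1/v_s'(0)$ is the zero-effort threshold of [1]. Let $\mu_s$ be its inverse. Since $v_s$ is strictly convex, for each $t>0$,

$$e\mapsto t\,v_s(e)+e\ \text{ has the unique minimizer }\ \mu_s(\max\{t,\underline{\boldsymbol a}_s\})\ \text{ on }[0,\infty).\tag{3}$$

Up to terms free of $e_s$, we have $-u_s=\boldsymbol a_sv_s(e_s)+e_s$. So when $\boldsymbol a_s\ge\underline{\boldsymbol a}_s$, the effort $e_s=\mu_s(\boldsymbol a_s)$ is strictly dominant. From now on, (1) and (2) are evaluated at these efforts.

### D. The Aggregator's Optimization Problem

Given the other contracts, aggregator $b$ solves

$$\min_{c^b,\,a^b}L^b\quad\text{subject to}\quad u_s\ge0,\quad p_s^b\ge0,\quad a_s^b\ge0,\quad \boldsymbol a_s\ge\underline{\boldsymbol a}_s\qquad(s\in\mathcal S).\tag{4}$$

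Choosing $a^b$ amounts to choosing any totals

$$\boldsymbol a_s\ge m_s^b:=\max\Big\{\underline{\boldsymbol a}_s,\ \sum_{j\ne b}a_s^j\Big\},$$

or equivalently any efforts $e_s\ge\mu_s(m_s^b)$. Once these are fixed, the choice of $c_s^b$ sets $p_s^b$, or equivalently $u_s$, to any desired value.

## IV. Generalized Nash Equilibria in the Data Market

**Definition 1.** A profile $(c,a)$ is a *generalized Nash (GN) equilibrium* if each $(c^b,a^b)$ solves (4). It is *regular* if each $(c^b,a^b)$ also solves the *relaxed problem* obtained from (4) by deleting the constraints $p_s^b\ge0$.

We need one technical lemma and one piece of notation. Inequalities and absolute values of vectors and matrices are entrywise.

**Lemma 1.** *Let $A\ge0$ be a square matrix and $g>0$ a vector. If $x=g+Ax$ has a solution $x\ge0$, then $I-A$ is invertible.*

*Proof.* We have $x\ge g>0$. Suppose $z=Az$, and put $t=\max_i|z_i|/x_i$. Then $|z|\le A|z|\le tAx=tx-tg$. At an index attaining the maximum this reads $tg_i\le0$, so $z=0$. ∎

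For fixed slopes $a$, let

$$\mathcal C(a)=\Big\{c:\ \sum_b p_s^b=\mu_s(\boldsymbol a_s)\text{ for all }s,\quad p_s^b\ge0\text{ for all }s,b\Big\}.\tag{5}$$

This is the polytope of [1], where $p_s^b$ is written $c_s^b-q_s^b(a)$. It is a product of simplices, one for each source, recording how the cost of that source's effort is divided. A factor has dimension $M-1$ if the effort is positive and is a point otherwise.

### A. The Equilibrium Theorem

**Theorem 1.** *Suppose that $\gamma_s^b>0$ and $\boldsymbol\gamma_s\ge\underline{\boldsymbol a}_s$ for all $s$ and $b$. Then the set of GN equilibria is empty or infinite. If $(\bar c,\bar a)$ is a regular GN equilibrium, then:*

1. *The regular GN equilibria are exactly the pairs $(c,\bar a)$ with $c\in\mathcal C(\bar a)$.*
2. *In each of them source $s$ exerts effort $\mu_s(\bar{\boldsymbol a}_s)$, and these efforts form the unique dominant strategy equilibrium between the sources.*

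These hypotheses remain in force below. Deleting the word "regular" gives the claims of [1, Theorem 1]. The proof there sets the constraints aside, solves the remaining problem, and keeps the feasible solutions. This produces equilibria, but it does not exclude others. An aggregator that already pays nothing cannot save money by lowering its slopes, so it may be content with larger ones, as the following example shows.

**Example 1.** Two aggregators estimate a constant by the sample mean of three sources, each with $v_s(e)=\exp(-e)$. Then $\xi_{s,l}^b=1/4$ for $l\ne s$, $\underline{\boldsymbol a}_s=1$ and $\mu_s=\ln$. Take no competition term and payment weight $\eta^b=1/9$ in the notation of [1], so that $\gamma_s^b=1$ after normalization. All the hypotheses hold.

For any real $k\ge1$, put $t=3k+1$ and

$$a_s^1=k+1,\qquad a_s^2=2k,\qquad c_s^1=\ln t+\frac{3(k+1)}{2t},\qquad c_s^2=\frac{3k}{t}.$$

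This profile is feasible, with $e_s=p_s^1=\ln t$ and $p_s^2=0$. To test deviations, let $V,E,P^b,C^b$ denote the sums over $s$ of $v_s(e_s),e_s,p_s^b,c_s^b$. Feasibility requires $P^1+P^2\ge E$.

If aggregator 1 deviates, then $P^2=C^2-3kV$, so

$$L^1=V+P^1\ge tV+E-C^2.$$

If aggregator 2 deviates, then $P^1=C^1-\frac32(k+1)V$ and $P^2\ge0$. With $\lambda=2/(3k-1)\le1$,

$$L^2=V+P^2\ge V+\lambda P^2\ge\lambda\,(tV+E-C^1).$$

By (3), both lower bounds are smallest when every $e_s=\ln t$, and the given profile attains them. It is therefore a GN equilibrium for every $k\ge1$. Neither the slopes nor the efforts are unique, and both are unbounded.

### B. Regular Equilibria

*Proof of statements 1 and 2.* Substituting $p_s^b=u_s+e_s-\sum_{j\ne b}p_s^j$ into $L^b$ gives the identity

$$L^b=\sum_s\big(w_s^b\,v_s(e_s)+e_s\big)+\sum_su_s-\sum_s\sum_{j\ne b}c_s^j,\qquad w_s^b:=\gamma_s^b+\sum_{j\ne b}\sum_l a_l^j\,\xi_{l,s}^j.\tag{6}$$

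Aggregator $b$ controls neither $w^b$ nor the last sum. By (3), it solves its relaxed problem exactly when

$$u_s=0\quad\text{and}\quad\boldsymbol a_s=\max\{w_s^b,\underline{\boldsymbol a}_s\}\qquad\text{for all }s.$$

This choice is available because $w_s^b\ge\gamma_s^b+\sum_{j\ne b}a_s^j$.

The same inequality removes the maximum. If $\boldsymbol a_s\ge w_s^b$ for all $b$, it gives $a_s^b\ge\gamma_s^b$ for all $b$, and then $w_s^b\ge\boldsymbol\gamma_s\ge\underline{\boldsymbol a}_s$. So all aggregators solve their relaxed problems exactly when $u=0$ and $\boldsymbol a_s=w_s^b$ for all $s,b$. The latter condition reads

$$a_s^b=\gamma_s^b+\sum_{j\ne b}\sum_{l\ne s}a_l^j\,\xi_{l,s}^j\qquad\text{for all }s,b.\tag{7}$$

A solution of the relaxed problem solves (4) precisely when its payments are nonnegative. Hence the regular equilibria are the pairs in which $a\ge0$ solves (7) and $c\in\mathcal C(a)$. By Lemma 1 there is at most one such $a$, which proves statement 1. Statement 2 follows from Section III-C. ∎

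### C. Arbitrary Equilibria

All other equilibria are obtained by inserting weights into (7). We use the following form of the Kuhn–Tucker theorem [9, §28].

> Let $F$ be convex and $G_1,\dots,G_N$ concave, all continuously differentiable on an orthant $\{x\ge\ell\}$, and suppose that $G>0$ at some interior point. A point $x\ge\ell$ with $G(x)\ge0$ minimizes $F$ among such points if and only if there is $\lambda\ge0$, with $\lambda_sG_s(x)=0$ for all $s$, such that each $\partial_i(F-\sum_s\lambda_sG_s)(x)$ is nonnegative and vanishes if $x_i>\ell_i$.

**Lemma 2.** *A profile $(c,a)$ with $a\ge0$ is a GN equilibrium if and only if there are weights $\lambda_s^b\in(0,1]$ such that*

$$\lambda_s^b\,a_s^b=\gamma_s^b+\sum_{j\ne b}\sum_{l\ne s}\lambda_l^b\,a_l^j\,\xi_{l,s}^j\qquad\text{for all }s,b,\tag{8}$$

*$c\in\mathcal C(a)$, and $\lambda_s^b=1$ whenever $p_s^b>0$.*

*Proof.* Regard (4) as a problem in $(e,p^b)$ on the orthant $e_s\ge\mu_s(m_s^b)$, $p_s^b\ge0$. In these variables $L^b$ is convex and each $u_s$ is concave. Large payments make every $u_s$ positive, so the Kuhn–Tucker theorem applies.

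Let $d_s^b$ be the left side of (8) minus the right side. Since $v_s'(e_s)=-1/\boldsymbol a_s$, the partial derivatives of $L^b-\sum_l\lambda_l^bu_l$ with respect to $p_s^b$ and $e_s$ are

$$1-\lambda_s^b\qquad\text{and}\qquad d_s^b/\boldsymbol a_s.$$

The stated conditions therefore imply optimality. They also imply feasibility, because (8) gives

$$\boldsymbol a_s\ \ge\ \sum_b\lambda_s^ba_s^b\ \ge\ \boldsymbol\gamma_s\ \ge\ \underline{\boldsymbol a}_s.\tag{9}$$

Conversely, take the multipliers at an equilibrium. They satisfy $d_s^b\ge0$ and $\lambda_s^b\le1$, with $\lambda_s^b=1$ if $p_s^b>0$. Thus

$$a_s^b\ge\lambda_s^ba_s^b\ge\gamma_s^b+d_s^b>0\qquad\text{for all }s,b.$$

In particular $\lambda_s^b>0$, so $u_s=0$ and $c\in\mathcal C(a)$. If some $d_s^b$ were positive, summing over aggregators would give $\boldsymbol a_s>\boldsymbol\gamma_s\ge\underline{\boldsymbol a}_s$. Together with $a_s^b>0$, this gives $\boldsymbol a_s>m_s^b$. Then $e_s$ exceeds its lower bound, which forces $d_s^b=0$, a contradiction. So (8) holds. ∎

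*End of the proof of Theorem 1.* Take a GN equilibrium with weights $\lambda$. Each source $s$ has an aggregator $j(s)$ with $\lambda_s^{j(s)}=1$. Otherwise nobody would pay $s$, although the first inequality in (9) would be strict and its effort positive.

Divide each equation in (8) by $\lambda_s^b$. By Lemma 1, this linear system in $a$ is nonsingular. Its solution is positive, so it still has a positive solution after any sufficiently small change of the weights.

Choose $b\ne j(1)$, lower $\lambda_1^b$ slightly, and solve for $a$. Choose $c$ so that $j(s)$ alone pays for the effort of each source $s$. By Lemma 2 the result is a GN equilibrium. Distinct values of $\lambda_1^b$ give distinct $a$, since equation $(1,b)$ of (8) determines $\lambda_1^b$ from $a$ and the unchanged weights. Hence there are infinitely many equilibria. ∎

The proof shows that the slopes are non-unique in *every* market satisfying the hypotheses that has an equilibrium. Example 1 is thus not exceptional.

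Lemma 2 also shows that regularity is the right restriction. When all weights equal one, (8) is (7) and the equilibrium is regular. This covers every equilibrium whose payments are all positive. It also covers every $a$ for which the whole polytope $\mathcal C(a)$ consists of equilibria. To see this, divide each source's pay equally. Its weights then equal one by Lemma 2 if $e_s>0$, and by (9) if $e_s=0$. So the polytope description fails at every equilibrium that is not regular.

### D. Conditions for Social Inefficiency

The efficiency criterion [1, Theorem 3] was derived from (7). Under our standing hypotheses it remains valid for the full equilibrium set. Call an equilibrium *efficient* if its efforts minimize the social cost $\sum_s(\boldsymbol\gamma_sv_s(e_s)+e_s)$.

**Corollary 1.** *An efficient GN equilibrium exists if and only if $\xi_{l,s}^j=0$ for all $j$ and all $l\ne s$.*

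*Proof.* By (3), efficiency means that $\boldsymbol a_s=\boldsymbol\gamma_s$ for all $s$. If $\xi_{l,s}^j>0$ for some $l\ne s$, then (8) with any $b\ne j$ makes the second inequality in (9) strict, so no equilibrium is efficient. If all these coefficients vanish, then $a=\gamma$ solves (7), and any $c\in\mathcal C(a)$ gives an efficient equilibrium. ∎

## V. Closing Remarks

The polytope of [1] follows from identity (6) and is exactly the set of regular equilibria. The conclusions that equilibria are absent or infinite in number, and that coupled payments cause inefficiency, hold for all equilibria. The indeterminacy is greater than [1] states, since it can affect the quality of the data as well as who pays for it. We have not treated the variants in [1] with bounded effort or partial data sharing. Their proofs use the same reduction and should be re-examined at profiles with zero payments.
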